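# Proper Learnability and a Doubly Logarithmic Occam's Razor

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass learner that knows the marginal distribution can be made proper at almost no cost. Without that knowledge, properness can require $\Theta(\log|\mathcal H|)$ examples, as many as Occam's razor allows, even at DS dimension one. We show that a counting condition reduces this cost exponentially. Suppose that any $N$ labeled examples have at most $N^d$ maximal realizable subsets. Then a finite class $\mathcal H$ has a randomized proper learner whose expected error from $n$ examples is $O(d\log\log|\mathcal H|\cdot\log n/n)$, over any domain and label set. An approximate form of the condition is also necessary, which gives two-sided bounds on the proper sample complexity of every finite class.

We then prove a Sauer-type lemma: the condition holds whenever the class has finite *colorful Helly number*. This yields a dichotomy for all learnable classes of finite Helly number. On subdomains of $N$ points, proper learning takes either $\Theta(N)$ or $\tilde O(\log\log N)$ examples. In the second case, the examples needed beyond those of an improper learner may be unlabeled. The doubly logarithmic bound also holds for parametric classifiers whose version spaces are contractible. Finally, we show that some dependence on size is unavoidable, even when the DS dimension and colorful Helly number are at most one.

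## 1 Introduction

This paper concerns the price of insisting that a learner output a member of its hypothesis class.

> *How much data does proper learning take when the marginal is unknown?*
> *Which feature of the class decides the answer?*

In binary classification, the answer comes from counting. If a class has polynomially many behaviors on any $N$ points, then empirical risk minimization (ERM) learns it, and the Sauer–Shelah lemma says exactly when this happens. Multiclass classification lacks such a theory. The first Cantor class of Daniely and Shalev-Shwartz (2014) is learned improperly from a constant number of examples at constant error. A proper learner needs $\Omega(\log|\mathcal H|)$ examples, which matches the bound that Occam's razor gives for every finite class.

Asilis et al. (2025) traced this cost to ignorance of the marginal. When the marginal is known, any learner can be made proper while at most doubling its error. When it is unknown, they showed that proper learnability is not monotone, is not local, and can be independent of ZFC. Later work ruled out regularization as a general method, and noted how hard it is even to establish that a given class is properly learnable (Asilis et al., 2026).

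We show that a counting theory exists nonetheless, at the price of a doubly logarithmic factor. The objects to count are the *undominated* behaviors. Let $\Pi_0(N)$ be the largest number of maximal realizable subsets of a set of $N$ labeled examples. Adding hypotheses can decrease this number, so it is compatible with the non-monotonicity of proper learning. Our main result (Theorem 3.3) is that, for finite classes,

$$\Pi_0(N)\le N^d\ \text{ for all }N\ge2\quad\Longrightarrow\quad\text{proper sample complexity }\ \tilde O\!\left(\frac{d\,\log\log|\mathcal H|}{\epsilon}\right).$$

Thus hypotheses described by $b$ bits are learned from about $d\log b$ examples rather than $b$. The theorem also holds for an approximate growth function, whose polynomial growth is necessary for proper learning (Proposition 3.4).

The classical symmetrization argument does not apply here. Which hypotheses are undominated depends on the ghost sample, and a proper learner must commit to its output before seeing that sample. Instead, we repeatedly shrink a list of candidate hypotheses. Either one training example excludes most of the list, or the data is dominated by a known reference distribution. The second case is a weak form of knowing the marginal, and it lets us replace the list with a much shorter one made of other hypotheses. Each step reduces the *logarithm* of the list size by a fixed factor.

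Our second result (Theorem 4.1) plays the role of the Sauer–Shelah lemma. Call non-realizable samples $S_1,\dots,S_k$ a *colorful system* if choosing one example from each always gives a realizable sample. We prove that $\Pi_0$ is polynomial whenever colorful systems have bounded length. For learnable classes of finite Helly number, this gives a gap theorem (Theorem 4.3). On subdomains of $N$ points, proper learning is either as hard as memorizing the domain, or possible with $\tilde O(\log\log N)$ examples. Rates such as $\sqrt N$ or $\log N$ never occur.

Unlike in binary classification, the dependence on size cannot be removed entirely (Theorem 4.5). We do not determine whether $\log\log$ is its exact order. Our learners come from a minimax argument and are not claimed to be efficient.

### 1.1 Related Work

**Proper learnability.** The DS dimension characterizes improper learnability (Brukhim et al., 2022) and its optimal sample complexity (Pabbaraju, 2026). The standard general upper bounds for proper learning apply to every ERM. They are Occam's razor (Blumer et al., 1987) and the graph dimension bound (Daniely et al., 2015). Both can be of order $\log|\mathcal H|$ on classes with $\Pi_0(N)\le N$.

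Helly numbers entered proper binary classification through Kane et al. (2019) and Bousquet et al. (2020). Ben-David et al. (2026) recently characterized proper learning from positive examples. In those settings, finite VC dimension supplies uniform convergence, which is unavailable here.

**The role of unlabeled data.** Benedek and Itai (1991) characterized learning under a fixed marginal by covering numbers. Asilis et al. (2025) asked whether their known-marginal assumption could be softened, and Theorem 3.6 replaces it by very few unlabeled examples when growth is polynomial. Domination by a reference distribution is familiar from smoothed analysis (Haghtalab et al., 2020). Selecting a few examples that each discard many candidates resembles the container method (Balogh et al., 2015; Saxton and Thomason, 2015).

**Helly-type theorems.** The colorful Helly theorem is due to Lovász (see Bárány, 1982), and its topological version to Kalai and Meshulam (2005). Graphs without large induced matchings have polynomially many maximal independent sets (Balas and Yu, 1989; Alekseev, 1991; Farber et al., 1993). That is the case of Helly number two in Theorem 4.1, and our proof extends their recursion to hypergraphs.

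The closest doubly logarithmic bound we know is due to Constantinescu et al. (2019). It bounds the dimension of a flag pseudomanifold without induced squares in terms of its number of vertices. Such complexes exist in all dimensions (Januszkiewicz and Świątkowski, 2003). Brukhim et al. (2022) introduced them to learning theory, and we use them in Theorem 4.5.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $[P]$ for the indicator of a statement $P$. The symbols $\log$ and $\ln$ denote binary and natural logarithms. The notation $\tilde O(a)$ hides factors polylogarithmic in $a$.

### 2.2 Learning Theory

Let $\mathcal X$ be a domain, $\mathcal Y$ a label set, and $\mathcal Z=\mathcal X\times\mathcal Y$ the set of **examples**. We identify a hypothesis $h$ with the set of examples it labels correctly, so $z\notin h$ means that $h$ errs on $z$. Hypotheses and singletons are assumed measurable. Results that do not mention the DS dimension apply to any nonempty family $\mathcal H$ of subsets of $\mathcal Z$. In particular, they allow hypotheses to abstain, with abstention counted as an error.

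For a distribution $D$ on $\mathcal Z$, the **error** of $h$ is $L_D(h)=D(\mathcal Z\setminus h)$. For a sample $T\in\mathcal Z^n$, the **empirical error** $L_T(h)$ is the fraction of entries outside $h$. A set of examples is **realizable** if some $h\in\mathcal H$ contains it. A distribution is realizable if some $h\in\mathcal H$ has error zero. A **proper learner** is a possibly randomized map from samples to $\mathcal H$.

**Definition 2.1.** The **proper sample complexity** $m_{\mathcal H}(\epsilon)$ is the least $n$ for which some proper learner, given $n$ i.i.d. examples, has expected error at most $\epsilon$ on every realizable distribution.

High-probability guarantees follow by repetition and validation, which preserve properness.

The **DS dimension** $\mathrm{DS}(\mathcal H)$ is the largest $k$ for which some $k$ points carry a finite nonempty set of realizable labelings with the following property. For each labeling and each point, another labeling in the set differs from it at that point alone. Pabbaraju (2026) gives an improper learner that, for every $\delta$, has error $O((\mathrm{DS}(\mathcal H)+\log(2/\delta))/m)$ from $m$ examples with probability $1-\delta$. Its expected error is therefore $O((\mathrm{DS}(\mathcal H)+1)/m)$.

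**Definition 2.2.** Let $\eta\in[0,1)$ and let $W\subseteq\mathcal Z$ be finite. A nonempty $C\subseteq\mathcal H$ is an **$\eta$-cover** of $W$ if, for every realizable distribution $D$ supported on $W$, some $g\in C$ has $L_D(g)\le\eta$.

The **proper growth function** $\Pi_\eta(N)$ is the maximum, over $|W|\le N$, of the size of a smallest $\eta$-cover of $W$. The **growth exponent** $d_\eta(\mathcal H)$ is the least positive integer $d$ with $\Pi_\eta(N)\le N^d$ for all $N\ge2$.

A smallest $0$-cover contains one hypothesis for each maximal realizable subset of $W$, so this agrees with the description of $\Pi_0$ above.

**Definition 2.3.** The **Helly number** $s(\mathcal H)$ is the least $s\ge2$ such that every finite non-realizable set has a non-realizable subset of size at most $s$.

A **colorful system** of length $k$ is a sequence of finite non-realizable sets $S_1,\dots,S_k$ such that $\{z_1,\dots,z_k\}$ is realizable whenever $z_i\in S_i$ for all $i$. The sets may overlap or coincide. The **colorful Helly number** $\kappa(\mathcal H)$ is the supremum of the lengths of such systems.

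Taking $r-1$ copies of a minimal non-realizable set of size $r$ gives a colorful system. Hence $s\le\max(2,\kappa+1)$.

For an example, take the first Cantor class on $2k$ points. Each hypothesis outputs $\star$ on some $k$ points and its own private label elsewhere. Then $k$ copies of $\mathcal X\times\{\star\}$ form a colorful system. If we add the constant function $\star$, then $\kappa$ drops to one and $\Pi_0(N)\le N$, while the graph dimension remains at least $k$.

We use the following standard form of the compression bound of Littlestone and Warmuth (1986). Appendix A.1 includes a proof.

**Lemma 2.4.** *Let $D$ be any distribution, let $T\sim D^n$, and let $\mathcal C$ be a finite set of messages. Suppose each $c\in\mathcal C$ specifies a hypothesis $g_c$ as a function of the entries of $T$ in a fixed set $I_c$ of at most $k\le n/2$ positions. Let $\hat c$ be any message chosen using $T$, and put $\hat g=g_{\hat c}$. Then, for every distribution $\pi$ with full support on $\mathcal C$,*

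$$\mathbb E L_D(\hat g)\le4\,\mathbb E\left[L_T(\hat g)+\frac{\ln(1/\pi_{\hat c})}{n}\right].\tag{1}$$

*Moreover,*

$$\mathbb E L_D(\hat g)\le\mathbb E L_T(\hat g)+\frac kn+\sqrt{\frac{\ln|\mathcal C|}{2n}}.\tag{2}$$

## 3 Proper Learning Through Growth Functions

Fix a finite class $\mathcal H$, a scale $\eta\in[0,1)$, and a sample size $n\ge2$. Let $\lambda$ be the least positive integer with $|\mathcal H|\le2^{2^\lambda}$, so that $\lambda$ is about $\log\log|\mathcal H|$. Put

$$d=d_\eta(\mathcal H),\qquad B=6n^2\ln(2|\mathcal H|),\qquad k=9d\lambda.$$

The next two lemmas assume that $\mathcal Z$ is finite. We remove this assumption in the proof of the theorem.

The first lemma says that knowing the distribution up to a factor $R$ reduces the class to $(BR^2)^d$ hypotheses.

**Lemma 3.1.** *Let $\nu$ be a distribution on $\mathcal Z$, let $R\ge1$, and let $\mathcal L\subseteq\mathcal H$. For each $h\in\mathcal L$, let $\sigma_h$ be a nonnegative measure supported on $h$ with $\sigma_h\le R\nu$. Then there is a map $g:\mathcal L\to\mathcal H$, taking at most $(BR^2)^d$ values, such that*

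$$\sigma_h(\mathcal Z\setminus g(h))\le\eta\,\sigma_h(\mathcal Z)+\frac1n\qquad\text{for all }h\in\mathcal L.$$

*Proof.* Let $w=\lfloor BR^2\rfloor\ge5n^2R^2\ln(2|\mathcal H|)$. Draw $z_1,\dots,z_w$ independently from $\nu$, and define the measures

$$Q_h(E)=\frac1w\sum_{i=1}^w\frac{\sigma_h(z_i)}{\nu(z_i)}\,[z_i\in E].$$

Each summand lies in $[0,R]$ and has mean $\sigma_h(E)$. By Hoeffding's inequality,

$$\Pr\left[|Q_h(E)-\sigma_h(E)|>\frac1{2n}\right]\le2e^{-w/(2n^2R^2)}\le2(2|\mathcal H|)^{-5/2}.$$

Consider all pairs $(h,E)$ in which $E$ is either $\mathcal Z$ or the complement of a hypothesis. There are at most $2|\mathcal H|^2$ of them. By a union bound, some draw makes all their deviations at most $1/(2n)$. Fix such a draw.

Let $C$ be an $\eta$-cover of $W=\{z_1,\dots,z_w\}$ with $|C|\le w^d$. The measure $Q_h$ is supported on $W\cap h$, so it is a nonnegative multiple of a realizable distribution on $W$, or is zero. Hence some $g(h)\in C$ satisfies $Q_h(\mathcal Z\setminus g(h))\le\eta Q_h(\mathcal Z)$. Replacing $Q_h$ by $\sigma_h$ on both sides costs at most $1/n$ in total. ∎

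The second lemma is the main step. It builds a compression scheme adapted to an arbitrary distribution over samples.

**Lemma 3.2.** *For every distribution $\mu$ on $\mathcal Z^n$ there are a set $\mathcal C$ of at most $(n+1)^kB^{4d}$ messages and an encoder $T\mapsto\hat c$ with the following properties. Each message $c$ specifies $g_c\in\mathcal H$ as a function of at most $k$ fixed positions of $T$, and*

$$\mathbb E_{T\sim\mu}L_T(g_{\hat c})\le\mathbb E_{T\sim\mu}\min_{h\in\mathcal H}L_T(h)+\lambda\eta+\frac kn.$$

*Proof.* We build a tree that depends only on $\mu$. Each node $u$ has a list $\mathcal L_u\subseteq\mathcal H$ and a set $E_u$ of samples that reach it. Each $T\in E_u$ has a *current hypothesis* $h_u(T)\in\mathcal L_u$. Every sample reaches the root, where the list is $\mathcal H$ and the current hypothesis minimizes $L_T$. A node is a leaf if its list has at most $B^{4d}$ members.

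Consider a node $u$ with $M=|\mathcal L_u|>B^{4d}$, and set $R=M^{1/(8d)}$. Let $P_T$ be the empirical distribution of $T$. For $h\in\mathcal L_u$, let $E_{u,h}=\{T\in E_u:h_u(T)=h\}$, and define

$$p_h=\mathbb E_\mu[P_T\mid E_{u,h}],\qquad\nu=\frac1M\sum_{h\in\mathcal L_u}p_h.$$

If $\mu(E_{u,h})=0$, let $p_h$ be any distribution. The node has two kinds of children.

*Splitting.* For each $z\in\mathcal Z$, create a child with list

$$\mathcal L_{u,z}=\{h\in\mathcal L_u:p_h(z)>R\nu(z)\}.$$

Markov's inequality gives $|\mathcal L_{u,z}|\le M/R=M^{1-1/(8d)}$. A sample $T\in E_u$ *splits* if it has an entry $z$ with $h_u(T)\in\mathcal L_{u,z}$. It then moves to the child of the first such entry and keeps its current hypothesis.

*Merging.* All other samples in $E_u$ *merge*, and move to one further child. Define

$$\sigma_h(z)=[z\in h]\cdot\mathbb E_\mu\big[\,[T\text{ merges at }u]\,P_T(z)\mid E_{u,h}\big],$$

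with $\sigma_h=0$ if $\mu(E_{u,h})=0$. If $\sigma_h(z)>0$, then some merging sample in $E_{u,h}$ contains $z$, so $h\notin\mathcal L_{u,z}$. It follows that $\sigma_h(z)\le p_h(z)\le R\nu(z)$.

Lemma 3.1 therefore provides a map $g$. Give the child the list $g(\mathcal L_u)$, and give each merging sample the current hypothesis $g(h_u(T))$. The new list has size at most

$$B^dR^{2d}\le M^{1/4}M^{1/4}=M^{1/2}.$$

*Depth.* The logarithm of the list size is at most $2^\lambda$ at the root and exceeds $1$ at every internal node. A merge multiplies it by at most $1/2$, and a split by at most $1-1/(8d)$. Hence any path contains at most $\lambda$ merges and at most $8d\lambda$ splits. The depth is at most $k$.

*Error.* A split leaves the empirical error unchanged. A merge from $h$ to $g(h)$ increases it by at most $P_T(h\setminus g(h))$. The expected increase at node $u$ is thus at most

$$\sum_{h\in\mathcal L_u}\mu(E_{u,h})\,\sigma_h(\mathcal Z\setminus g(h))\le\eta\,\mu(T\text{ merges at }u)+\frac{\mu(E_u)}n.$$

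Summing over internal nodes and using the bounds on paths gives a total of at most $\lambda\eta+k/n$.

*Messages.* The encoder follows the path of $T$. It writes $0$ for a merge and the position of the chosen entry for a split, and pads the word to length $k$. It then appends the index of the current hypothesis in the leaf's list. The decoder knows the tree, so it can retrace the path by reading only the named positions. If the final index is out of range, it returns a fixed hypothesis. There are at most $(n+1)^kB^{4d}$ messages. ∎

We can now prove the main theorem.

**Theorem 3.3 (Doubly logarithmic Occam's razor).** *There is an absolute constant $C$ such that the following holds. Let $\mathcal H$ be a finite class over any domain and label set, let $\eta\in[0,1)$, and let $n\ge2$. Then some proper learner using $n$ examples has expected error at most*

$$4\lambda\eta+C\,\frac{d_\eta(\mathcal H)\,\lambda\log n}{n}$$

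*on every realizable distribution. In the agnostic setting, some proper learner has expected error at most*

$$\min_{h\in\mathcal H}L_D(h)+\lambda\eta+C\sqrt{\frac{d_\eta(\mathcal H)\,\lambda\log n}{n}}$$

*on every distribution $D$.*

*Proof.* Call two examples equivalent if they belong to the same hypotheses, and replace each example by a fixed representative of its class. This preserves all errors and does not increase $\Pi_\eta$. We may therefore assume that $\mathcal Z$ is finite. We may also assume that $k\le n/2$, since otherwise both bounds are trivial for large $C$.

Fix a finitely supported prior over realizable distributions. Let $\mu$ be the law of $T$ when $D$ is drawn from the prior and $T\sim D^n$. Lemma 3.2 gives a deterministic proper learner $T\mapsto\hat g$ with $\mathbb E L_T(\hat g)\le\lambda\eta+k/n$. Since $\ln B=O(\lambda+\log n)$, its message set satisfies

$$\ln|\mathcal C|\le k\ln(n+1)+4d\ln B=O(d\lambda\log n).$$

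Apply (1) with uniform $\pi$ to each $D$, and average over the prior. The learner's average expected error is at most

$$b=4\lambda\eta+\frac{4k+4k\ln(n+1)+16d\ln B}{n},$$

and $b$ does not depend on the prior.

There are only finitely many deterministic proper learners. By the minimax theorem, for any finite set of realizable distributions, some mixture of these learners has expected error at most $b$ on each of them. The mixtures form a compact simplex, and each distribution imposes a closed constraint. So one mixture works for all realizable distributions.

For the agnostic bound, allow arbitrary distributions in the prior and use (2) in place of (1). Since $\mathbb E\min_hL_T(h)\le\min_hL_D(h)$ for each $D$, the average excess error is at most $\lambda\eta+2k/n+\sqrt{\ln|\mathcal C|/(2n)}$. The same minimax argument, applied to excess error, completes the proof. ∎

The hypothesis of polynomial growth cannot be avoided at any positive scale.

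**Proposition 3.4.** *For every class $\mathcal H$ and every $\eta\in(0,1)$,*

$$d_\eta(\mathcal H)\le m_{\mathcal H}(\eta/2)+2\log(1/\eta)+3.$$

*Proof.* Let $A$ be a proper learner with expected error at most $\eta/2$ from $m$ examples. Let $|W|\le N$ with $N\ge2$, and put $t=\lceil2\ln(2N)/\eta^2\rceil\le2N/\eta^2$.

For each $S\in W^m$, draw $t$ independent outputs of $A(S)$. By Hoeffding's inequality and a union bound, we can fix these draws so that, for every $z\in W$, the fraction erring on $z$ is at most $\Pr[z\notin A(S)]+\eta/2$.

Let $D$ be realizable and supported on $W$. Draw $S\sim D^m$ and choose one of its $t$ hypotheses uniformly. The expected error is at most $\eta$. So the hypotheses we fixed form an $\eta$-cover of $W$, of size at most $tN^m\le N^{m+2+2\log(1/\eta)}$. ∎

Together, the two results bound the proper sample complexity of every finite class from both sides. For $\epsilon<1/2$,

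$$d_{2\epsilon}(\mathcal H)-O\!\left(\log\frac1\epsilon\right)\ \le\ m_{\mathcal H}(\epsilon)\ \le\ \tilde O\!\left(\frac\lambda\epsilon\,d_{\epsilon/(8\lambda)}(\mathcal H)\right).$$

**Remark 3.5.** For a finite class of Helly number $s$, randomization can be removed at the cost of a factor $s$ in realizable error. Given $T$, consider the examples on which the learner errs with probability less than $1/s$. Any $s$ of them are realizable, by a union bound. Since $\mathcal H$ is finite, some hypothesis contains them all. Output that hypothesis and apply Markov's inequality.

**Replacing the marginal by unlabeled data.** Theorem 3.3 can be combined with an improper learner, which then does all the work that requires labels. The class and label set may now be infinite.

**Theorem 3.6.** *Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, where $|\mathcal X|\le N$, $N\ge16$, and $\mathcal Y$ is arbitrary. Suppose $d=d_0(\mathcal H)$ is finite. Then some proper learner attains expected error at most $\epsilon$ on every realizable distribution, using*

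$$O\!\left(\frac{\mathrm{DS}(\mathcal H)+1}{\epsilon}\right)\text{ labeled examples}\quad\text{and}\quad\tilde O\!\left(\frac{d\log\log N}{\epsilon}\right)\text{ unlabeled examples.}$$

The learner labels the unlabeled points with an improper predictor, then applies Theorem 3.3 to the graph of that predictor. The proof is in Appendix A.2.

## 4 Colorful Systems as Obstructions to Proper Learning

We now show that superpolynomial growth always comes with long colorful systems.

**Theorem 4.1 (A Sauer-type lemma for proper learning).** *If $\mathcal H$ has colorful Helly number $\kappa<\infty$ and Helly number $s$, then for all $N\ge2$,*

$$\Pi_0(N)\le N^{\kappa s^22^s}.$$

*Proof.* Fix $W=\{z_1,\dots,z_N\}$. Consider a sequence $\Sigma=(A_i,v_i,w_i)_{i\in[t]}$, where $v_i,w_i\in W$ and each $A_i\subseteq W$ has at most $s-2$ elements. Put $A=\bigcup_iA_i$. A *transversal* is a set $\{u_1,\dots,u_t\}$ with $u_i\in\{v_i,w_i\}$. Call $\Sigma$ a *scaffold* if:

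- **(a)** $A\cup\tau$ is realizable for every transversal $\tau$.
- **(b)** For each $i$ there are a set $J_i\subseteq[i-1]$ of at most $s-2$ indices and choices $u_j^i\in\{v_j,w_j\}$, for $j\in J_i$, such that $A\cup\{u_j^i:j\in J_i\}\cup\{v_i,w_i\}$ is not realizable.

*Scaffolds are short.* Put each index into a set $I_0$ independently with probability $p=1/(s-1)$. For each $j\notin I_0$, choose $u_j\in\{v_j,w_j\}$ uniformly and independently. Call $i$ *good* if $i\in I_0$ and every $j\in J_i$ satisfies $j\notin I_0$ and $u_j=u_j^i$. Each index is good with probability at least

$$p\left(\frac{1-p}2\right)^{s-2}\ge\frac1{e(s-1)2^{s-2}}\ge\frac1{s2^s},$$

where the first expression is $1$ when $s=2$.

Fix an outcome with at least $t/(s2^s)$ good indices, and let $A'=A\cup\{u_j:j\notin I_0\}$. For good $i$, the set $S_i=A'\cup\{v_i,w_i\}$ is non-realizable by (b). Choosing one element from each such $S_i$ gives a subset of $A\cup\tau$ for some transversal $\tau$, and this is realizable by (a). These sets therefore form a colorful system, so

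$$t\le\kappa s2^s.\tag{3}$$

*Counting maximal sets.* For a scaffold $\Sigma$, define

$$K_\Sigma=\{F\subseteq W:F\cup A\cup\tau\text{ is realizable for every transversal }\tau\}.$$

This family contains $\emptyset$ and is closed under subsets. Let $W_j=\{z_1,\dots,z_j\}$. Call a set *$(\Sigma,j)$-maximal* if it is maximal among the members of $K_\Sigma$ contained in $W_j$. Let $f(\Sigma,j)$ count these sets, so that $f(\Sigma,0)=1$. Our goal is to bound $f(\emptyset,N)$.

Let $F$ be $(\Sigma,j)$-maximal. Put $v=z_j$ and $F'=F\setminus\{v\}$. The map $F\mapsto F'$ is injective, because distinct maximal sets are incomparable. Hence at most $f(\Sigma,j-1)$ choices of $F$ give a $(\Sigma,j-1)$-maximal $F'$.

For any other $F$, some $w\in W_{j-1}\setminus F$ satisfies $F'\cup\{w\}\in K_\Sigma$. Maximality of $F$ forces $v\in F$ and $F\cup\{w\}\notin K_\Sigma$. So for some transversal $\tau$, the set $F\cup\{w\}\cup A\cup\tau$ contains a non-realizable set $S$ of size at most $s$. Both $v$ and $w$ lie in $S$, since $F'\cup\{w\}$ and $F$ both belong to $K_\Sigma$.

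Let $\Sigma'$ be $\Sigma$ extended by the triple $(S\cap F',v,w)$. We check three facts.

1. The sets $F'\cup\{v\}$ and $F'\cup\{w\}$ belong to $K_\Sigma$. Hence $\Sigma'$ satisfies (a), and $F'\in K_{\Sigma'}$.
2. The set $S\setminus\{v,w\}$ has at most $s-2$ elements, all in $(S\cap F')\cup A\cup\tau$. Hence (b) holds for the new index. It persists for the old indices because $A$ only grows.
3. If $z\in W_{j-1}$ and $F'\cup\{z\}\in K_{\Sigma'}$, then $F\cup\{z\}\in K_\Sigma$, so $z\in F'$.

Thus $\Sigma'$ is a scaffold and $F'$ is $(\Sigma',j-1)$-maximal. It follows that

$$f(\Sigma,j)\le f(\Sigma,j-1)+\sum_{\Sigma'}f(\Sigma',j-1).$$

Here the sum ranges over scaffolds extending $\Sigma$ by one triple $(A_{t+1},z_j,w)$ with $A_{t+1}\subseteq W_{j-1}$ and $w\in W_{j-1}$. Over all $j$, there are at most $\binom N2N^{s-2}\le N^s/2$ such triples.

Let $f_t$ be the largest value of $f(\Sigma,j)$ over all $j$ and all scaffolds of length $t$. Summing the recurrence over $j$ gives $f_t\le1+\frac12N^sf_{t+1}\le N^sf_{t+1}$ whenever scaffolds of length $t+1$ exist, and $f_t=1$ otherwise. By (3), $f_0\le N^{s\cdot\kappa s2^s}$. ∎

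For lower bounds we use the usual unseen-point argument, as in Daniely and Shalev-Shwartz (2014).

**Lemma 4.2.** *Let $(z_1,\dots,z_k)$ be a finitely supported random tuple whose entries always form a realizable set. Suppose that for every $i$ and every $h\in\mathcal H$,*

$$\Pr[z_i\notin h\mid(z_j)_{j\ne i}]\ge\gamma.$$

*Then every proper learner using $n$ examples has expected error at least $\gamma(1-n/k)$ on some realizable distribution.*

*Proof.* Draw the tuple and let $D$ be uniform over its $k$ entries. Generate the training and test examples using independent uniform indices. With probability at least $1-n/k$, the test index $i$ is not a training index. In that case, given the indices and the other entries, the learner's output is independent of $z_i$. It therefore errs with probability at least $\gamma$. Some value of the tuple attains the average. ∎

Write $m_{\mathcal H}(N,\epsilon)$ for the largest proper sample complexity of a restriction of $\mathcal H$ to at most $N$ points of the domain.

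**Theorem 4.3 (Dichotomy).** *Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have finite DS dimension and finite Helly number $s$. Fix $0<\epsilon\le1/(4s)$. As $N\to\infty$, exactly one of the following holds.*

1. *$\kappa(\mathcal H)<\infty$ and $m_{\mathcal H}(N,\epsilon)=\tilde O(\log\log N)$.*
2. *$\kappa(\mathcal H)=\infty$ and $m_{\mathcal H}(N,\epsilon)=\Theta(N)$.*

*Proof.* Restricting the domain increases neither $\Pi_0$ nor the DS dimension. If $\kappa$ is finite, the bound follows from Theorems 4.1 and 3.6, since labeled examples can serve as unlabeled ones.

Suppose $\kappa$ is infinite. Take a colorful system of length $k=\lfloor N/s\rfloor$, and shrink each $S_i$ to a non-realizable subset of size at most $s$. The system then involves at most $N$ points. Draw $z_i$ uniformly from $S_i$, independently for each $i$. Every hypothesis misses an element of each $S_i$, so Lemma 4.2 applies with $\gamma=1/s$. Error at most $1/(4s)$ therefore requires $n\ge3k/4$.

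For the matching upper bound, a consistent hypothesis errs only on unseen points. On a domain of size $N$, these have expected mass at most $N/n$. ∎

**Topological conditions.** Polynomial growth can also be read from the shape of parameter space. The finite realizable sets form a simplicial complex. This complex is **$p$-Leray** if every finite induced subcomplex has zero reduced rational homology in all degrees at least $p$.

**Proposition 4.4.** *If the complex of realizable sets is $p$-Leray, with $p\ge1$, then $\Pi_0(N)\le(N+1)^p$. If also $16\le|\mathcal Z|<\infty$, then*

$$m_{\mathcal H}(\epsilon)=\tilde O\!\left(\frac{p\log\log|\mathcal Z|}{\epsilon}\right).$$

The counting statement is a standard consequence of commutative algebra, and Appendix A.3 gives the derivation.

For an application, let $\mathcal X$ and $\mathcal Y$ be finite, and let each example have a score that depends continuously on $\theta\in\mathbb R^p$. The classifier $h_\theta$ predicts the label of highest score and abstains on ties. The *version space* of a sample is the open set of parameters that classify it correctly. If every nonempty version space is contractible, the nerve theorem shows that the complex is $p$-Leray, because open subsets of $\mathbb R^p$ have no homology in degrees at least $p$. Proposition 4.4 then applies. It requires no convexity and no bound on the algebraic complexity of the scores.

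**The dependence on size is real.** One might hope to replace the factor $\log\log$ by a constant. This fails already at the smallest nontrivial parameter values.

**Theorem 4.5.** *There is a countable class with $\mathrm{DS}\le1$, $s=2$ and $\kappa\le1$ that is not properly learnable. There are also finite classes with these parameters, and hence with uniformly bounded $d_0$, for which $m_{\mathcal H}(1/4)$ is arbitrarily large.*

*Proof.* Januszkiewicz and Świątkowski (2003) construct finite flag pseudomanifolds without induced squares in every dimension. In graph terms, for every $k\ge2$ there is a finite graph $G_k$ with three properties:

- It has no induced $4$-cycle.
- All its maximal cliques have $k$ vertices.
- Every clique of size $k-1$ lies in exactly two maximal cliques.

Let $G$ be either one $G_k$ or the disjoint union of all of them, and let $\mathcal X$ be its vertex set. For each maximal clique $Q$, let $h_Q$ output $\star$ on $Q$ and the private label $Q$ elsewhere.

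Every example used in a two-point DS witness is shared by two distinct labelings. So no private label can appear in such a witness. This leaves only one labeling, and therefore $\mathrm{DS}\le1$.

Next, consider a finite set of examples whose subsets of size at most two are realizable. If one example has the label $Q$, then all of them lie in $h_Q$. Otherwise their points form a clique. In either case the set is realizable, so $s=2$.

A colorful system of length two could therefore be shrunk to two non-realizable pairs. If one pair contained an example with private label $Q$, the other pair would lie in $h_Q$, which is impossible. So the pairs are non-edges of $G$ with all cross pairs realizable. They are then disjoint and form an induced $4$-cycle, a contradiction. Thus $\kappa\le1$.

Finally, take a uniformly random maximal clique of $G_k$, order it uniformly, and label its vertices $\star$. Given all but one vertex, the remaining vertex is uniform over two possibilities. These are nonadjacent, since $G_k$ has no clique of size $k+1$. Lemma 4.2 applies with $\gamma=1/2$ and gives $m_{\mathcal H}(1/4)\ge k/2$. For the disjoint union, this holds for every $k$. ∎

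## 5 Conclusion

Counting undominated behaviors controls the proper sample complexity of a finite class, with only a doubly logarithmic dependence on its size. A finite colorful Helly number makes this count polynomial, and so does a bounded Leray number. For learnable classes of finite Helly number, the cost of not knowing the marginal is therefore either linear in the size of the domain or essentially at most doubly logarithmic.

Three questions remain open.

1. Is the factor $\log\log|\mathcal H|$ optimal? Theorem 4.5 shows only that it cannot be replaced by a constant.
2. Can the exponent in Theorem 4.1 be made polynomial in $\kappa$?
3. Does a bounded Leray number give finite classes a proper sample complexity independent of their size?

## A Omitted proofs

### A.1 Proof of Lemma 2.4

Fix $c$ and condition on the entries in $I_c$. Each of the other entries, of which there are at least $n/2$, is independently an error of $g_c$ with probability $q=L_D(g_c)$. The conditional expectation of $e^{-nL_T(g_c)}$ is therefore at most $(1-(1-1/e)q)^{n/2}\le e^{-nq/4}$. Hence

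$$\mathbb E\sum_{c\in\mathcal C}\pi_c\exp\!\left(\frac n4L_D(g_c)-nL_T(g_c)\right)\le1.$$

Keeping only the term $c=\hat c$ and applying Jensen's inequality proves (1).

For (2), write $T=(z_1,\dots,z_n)$ and put

$$V_c=\frac1n\sum_{i\notin I_c}\big(L_D(g_c)-[z_i\notin g_c]\big).$$

Under the same conditioning, Hoeffding's lemma gives $\mathbb Ee^{tV_c}\le e^{t^2/(8n)}$ for all $t$. It follows that $\mathbb E\max_cV_c\le\sqrt{\ln|\mathcal C|/(2n)}$. Finally, $L_D(g_c)-L_T(g_c)\le V_c+k/n$ for every $c$. ∎

### A.2 Proof of Theorem 3.6

We attain error $21\epsilon$ for $\epsilon\le1/2$, and the theorem follows by rescaling. The device of running a realizable learner on many candidate samples and then validating follows Hopkins et al. (2022).

Let $P$ be the marginal and $h^*$ the target. Using $O((\mathrm{DS}(\mathcal H)+1)/\epsilon)$ labeled examples, compute an improper predictor $f$ whose error $\alpha=P(f\ne h^*)$ satisfies $\mathbb E\alpha\le\epsilon$.

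Let $W=\{(x,f(x)):x\in\mathcal X\}$, and let $\mathcal F$ be the family of maximal realizable subsets of $W$. Represent each member of $\mathcal F$ by a hypothesis of $\mathcal H$ having that trace on $W$. Then $|\mathcal F|\le N^d$. Also $d_0(\mathcal F)\le d$, because $\mathcal F$ and $\mathcal H$ realize the same subsets of $W$. By Theorem 3.3, $\mathcal F$ has a proper learner $A$ with expected error at most $\epsilon$ from $u=\tilde O(d\log\log N/\epsilon)$ examples.

Draw $2u$ unlabeled points and label them by $f$. For each $J\subseteq[2u]$ with $|J|\ge u$, let $g_J\in\mathcal H$ be the output of $A$ on the first $u$ examples indexed by $J$. For smaller $J$, let $g_J$ be any hypothesis. Let $J^*$ index the points on which $f=h^*$.

Condition on $f$. By Markov's inequality, $|J^*|<u$ with probability at most $2\alpha$. Given $J^*$, its points are i.i.d. from $P$ conditioned on $f=h^*$, and their labeled distribution is realizable by $\mathcal F$. The region where $f\ne h^*$ contributes at most a further $\alpha$. Therefore

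$$\mathbb E\,P(g_{J^*}\ne f)\le\epsilon+3\,\mathbb E\alpha\le4\epsilon.$$

Give $J$ the weight $\pi_J=\epsilon^{2u-|J|}(1-\epsilon)^{|J|}$. These weights sum to one, and

$$\mathbb E\ln(1/\pi_{J^*})\le2u\epsilon\,(\ln(1/\epsilon)+2).$$

Draw a fresh sample $T$ of $v=2u\lceil\ln(1/\epsilon)+2\rceil$ unlabeled points and label it by $f$. Output the candidate $\hat g=g_J$ minimizing $L_T(g_J)+\ln(1/\pi_J)/v$. The candidates do not depend on these fresh points, so (1) applies with $k=0$. Comparing the minimizer with $J^*$ gives

$$\mathbb E\,P(\hat g\ne f)\le4(4\epsilon+\epsilon)=20\epsilon.$$

By the triangle inequality, $\mathbb E\,P(\hat g\ne h^*)\le21\epsilon$. ∎

### A.3 Proof of Proposition 4.4

Let $K$ be the complex of realizable subsets of a set $W$ with $|W|\le N$. Discard any examples that are not individually realizable. If $W$ is now realizable, there is only one maximal set, so assume it is not.

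In the polynomial ring $S=\mathbb Q[x_z:z\in W]$, let $J$ be the ideal generated by the monomials $\prod_{z\notin F}x_z$, where $F$ ranges over the maximal faces of $K$. These are the minimal generators of $J$, so it suffices to count them. We use three standard facts.

1. **Hochster's formula** (Miller and Sturmfels, 2005, Chapter 1). The Betti numbers of $J$ lie in squarefree degrees, and $\beta_{i,W\setminus F}(J)=\dim\tilde H_{i-1}(\operatorname{lk}_KF;\mathbb Q)$.
2. **Links of Leray complexes** (Kalai and Meshulam, 2006). Every link in a $p$-Leray complex has zero reduced homology in degrees at least $p$.
3. **Generic initial ideals** (Bayer and Stillman, 1987). The generic initial ideal $J'$ of $J$ in reverse lexicographic order has the same regularity as $J$. Its minimal generators do not involve the last $\operatorname{depth}(S/J)$ variables.

By the first two facts, $J$ has regularity at most $N$ and projective dimension at most $p$. The Auslander–Buchsbaum formula gives $\operatorname{depth}(S/J)\ge|W|-p-1$. By the third fact, the minimal generators of $J'$ have degree at most $N$ and involve only the first $p+1$ variables.

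Two distinct minimal generators cannot have the same exponents in the first $p$ variables, since one would divide the other. So $J'$ has at most $(N+1)^p$ minimal generators. A Gröbner basis generates its ideal, so $J$ has no more. This proves $\Pi_0(N)\le(N+1)^p$, and hence $d_0\le2p$.

If $\mathcal Z$ is finite, pass to the subclass of hypotheses that are maximal under inclusion. It has the same realizable sets as $\mathcal H$ and at most $(|\mathcal Z|+1)^p$ members. Theorem 3.3 with $\eta=0$ gives the stated sample complexity. ∎
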